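# Dictionary Learning under Unknown Symmetries via Orbitopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group invariant dictionary learning seeks a few generators whose transformed copies express a dataset. Existing guarantees require the group and its action to be specified in advance. We show that both can be learned, together with the generators, in polynomial time. The data are noisy superpositions of transformed generators, written in an unknown basis, and the transformations follow an unknown non-uniform law. The generators are randomly perturbed band-limited functions on a homogeneous space of a compact connected Lie group. Their number, the number of atoms per data-point, the noise level and the inverse accuracy may all be arbitrary powers of the bandwidth. The algorithm builds a spectrahedral relaxation of the convex hull of the lifted dictionary from cumulants. We prove that this relaxation is exact in an inverse polynomial fraction of random directions, so that its optimizers are atoms. The same method learns every incoherent invariant dictionary without perturbation. It also recovers, from moments, continuous dictionaries whose symmetry is hidden by an unknown sensing operator.

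## 1 Introduction

Many datasets are built from a few patterns that recur in different positions and orientations. Learning such patterns is an instance of dictionary learning in which the dictionary is a continuum.

### 1.1 Group Invariant Dictionary Learning

Let a compact group $G$ act on $\mathbb R^d$ through an orthogonal representation $\rho$. The task is to find generators $\phi_1,\dots,\phi_q$ such that each data-point has the form
$$y\approx\sum_{i=1}^K c_i\,\rho(g_i)\phi_{j_i},\qquad c_i\in\mathbb R,\ g_i\in G.$$
Soh [22] approaches this task through the convex hull of the matrices $\pm\rho(g)$, which is an *orbitope*. Ghosh, Low, Soh, Feng and Tan [12] identify two requirements of the approach: an explicit description of $\rho$, and a tractable description of the orbitope. They meet the first by Peter–Weyl theory. They leave the second open for SO(3), although a semidefinite relaxation recovers a planted generator in their experiments.

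### 1.2 Unknown Symmetries

What if the symmetry is not known? Learning a Lie group from data goes back at least to Rao and Ruderman [19]. Chau, Qiu, Chen and Olshausen [9] learn a group jointly with a sparse code, without a recovery guarantee. Lie PCA [7] and LieDetect [10] estimate a Lie algebra from points on or near an invariant manifold, and [23] treats symmetry discovery in supervised learning. In our problem a typical data-point is far from every atom, and the law of the data is not invariant.

Recovery guarantees are available in two neighbouring settings. Tensor methods learn *finite* dictionaries [4, 6, 14, 18]. Orbit recovery treats continuous groups whose action is *known* [3]. There, Moitra and Wein [15] obtain list recovery at constant accuracy for $d^{c}$ random generators under SO(2). Liu and Moitra [13] obtain quasi-polynomial time for perturbed generators under SO(3). Recent provable methods for non-uniform rotations and for cryo-EM [5, 2] also start from the known decomposition into spherical harmonics.

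### 1.3 Our contributions

Our **first contribution** removes both requirements of [12]. For randomly perturbed generators, we recover the generators and the Lie algebra of $\rho(G)$ in polynomial time from the samples alone (Theorem 4.1). To our knowledge, this is the first guarantee for learning a continuous symmetry from superpositions.

Our **second contribution** is a stable tensor decomposition algorithm for tensors with a continuum of components (Theorem 4.2). It uses no parametrization of the components. Its hypothesis is deterministic, and we call it *saturation*.

Our **third contribution** shows that saturation is typical. It holds after an inverse polynomial perturbation of arbitrary generators, even when the atoms are seen through a small window and an unknown linear map (Theorem 4.3). It also holds for every incoherent invariant dictionary (Proposition 4.4).

Several ingredients are borrowed. Isolating a component with a Gaussian direction is an idea from [4, 14], and [18] uses random objectives in a semidefinite program. Our acceptance test is a regularized Christoffel function [17]. Our estimate of the Lie algebra is a moment version of Lie PCA [7]. The proof of Theorem 4.3 adapts the leave-one-out argument of smoothed analysis [6] to a continuum of dependent atoms.

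## 2 Preliminaries

Throughout, $G\subseteq \mathrm O(m)$ is a closed subgroup of dimension $D\ge1$, with Lie algebra $\mathfrak g$ and normalized Haar measure $dg$. Elements of $G$ and $\mathfrak g$ carry the Frobenius norm, and $|g|=\|g-I\|$.

The group and a number $A\ge1$ are fixed, and the bandwidth $N$ is large. The letters $C,c$ denote positive constants independent of $N$. A quantity is *poly* if it is at most $N^C$, and *negligible* if it is $O(N^{-a})$ for every $a$.

### 2.1 Preliminaries on Band-limited Functions

Let $\mathcal P_n$ be the space of real polynomial functions of degree at most $n$ on $G$. For SO(2) these are the trigonometric polynomials of degree at most $n$. For SO(3) they are spanned by the Wigner matrices of index at most $n$.

We use the following standard facts. A ball of radius $t\le1$ has measure $\asymp t^D$. The space $\mathcal P_n$ is invariant under left and right translation, and
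$$\dim\mathcal P_n\le Cn^D,\qquad \|f\|_\infty^2\le \dim\mathcal P_n\,\|f\|_2^2 . \tag{1}$$
The invariant derivative $\partial_\beta$ along $\beta\in\mathfrak g$ preserves $\mathcal P_n$. Bernstein's inequality gives
$$\|\partial_\beta f\|_\infty\le n\|\beta\|\|f\|_\infty,\qquad |f(g)-f(h)|\le C\min(1,n\|g-h\|)\,\|f\|_\infty, \tag{2}$$
also for functions with values in a normed space.

**Lemma 2.1.** *For large $n$ there is a function $b_n(t)$, polynomial of degree at most $n$ in $t^2$, such that for $0\le t\le2\sqrt m$ and every $p$,*
$$0\le b_n(t)\le C_p(1+nt)^{-p},\qquad 1-b_n(t)\asymp\min(1,n^2t^2).$$

*Proof.* Take a nonzero smooth even $\chi\ge0$ supported in $[-\frac12,\frac12]$. Define $\omega\in[0,\pi]$ by $\cos\omega=1-t^2/2m$, so that $\omega\asymp t$. Let $b_n=h^2$, where $h=\sum_l\chi(l/n)\cos(l\omega)/\sum_l\chi(l/n)$. Summation by parts gives the decay, and Taylor's formula handles $n\omega\le1$. For bounded $n\omega\ge1$, the difference $h-\hat\chi(n\omega)/\hat\chi(0)$ tends to zero uniformly, and $|\hat\chi|<\hat\chi(0)$ away from the origin. ∎

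Put $\psi_n(g)=b_n(|g|)$, which lies in $\mathcal P_n$, and $K_n=\psi_n^2/\int\psi_n^2$. Define $T_nf(g)=\int K_n(h^{-1}g)f(h)\,dh$. Since $\int|g|K_n\le C/n$, the operator $T_n$ preserves $\mathcal P_l$ and satisfies
$$\|T_nf-f\|_\infty\le C(l/n)\|f\|_\infty\qquad(f\in\mathcal P_l). \tag{3}$$

**Lemma 2.2.** *Let $\pi$ be an orthogonal representation whose entries span $\mathcal P_n$. Every $f\in\mathcal P_n$ equals $\operatorname{tr}(Z\pi(g))$ for some $Z$ of nuclear norm at most $(\dim\mathcal P_n)^{1/2}\|f\|_2$.*

*Proof.* Expand $f=\sum_\xi d_\xi\operatorname{tr}(\hat f_\xi\rho_\xi)$ over the irreducibles occurring in $\pi$, with dimensions $d_\xi$. The blocks $d_\xi\hat f_\xi$ have total nuclear norm at most $\sum d_\xi^{3/2}\|\hat f_\xi\|_F\le(\sum d_\xi^2)^{1/2}\|f\|_2$. Assemble them into a matrix and take its real part. ∎

### 2.2 Preliminaries on Orbitopes

Let $\Theta=G\times\{1,\dots,Q\}$, and call each copy of $G$ a *sheet*. Let $\mathcal P_n(\Theta)$ consist of the functions that lie in $\mathcal P_n$ on every sheet. Put $\delta_n(\theta,\theta')=\min(1,n\|g-g'\|)$ within a sheet, and $\delta_n=1$ across sheets.

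The point evaluations on $\mathcal P_n$ generate an orbitope, which in general has no semidefinite description. For SO(3), it is dual to the cone of nonnegative quaternary forms of degree $2n$, and Scheiderer's theorem [20] rules out such a description when $n\ge2$. We only need a relaxation that is exact in well-conditioned directions.

**Proposition 2.3.** *Fix $\kappa\ge1$. Let $F\in\mathcal P_n(\Theta)$ satisfy $F(\theta^*)=0$ and $\kappa^{-1}\delta_n(\cdot,\theta^*)^2\le F\le1$. Then $F$ is a sum of squares of functions in $\mathcal P_{Cn}(\Theta)$, where $C$ depends only on $G$ and $\kappa$.*

Finite convergence at nondegenerate minima is known [16], and quantitative bounds appear in [1, 24]. We need the degree to be linear in $n$, so we give a proof in Appendix A.

## 3 Framework and Algorithm

### 3.1 Problem Statement

Let $\rho:G\to\mathrm O(d)$ be a representation with entries in $\mathcal P_N$. Let $\phi_1,\dots,\phi_q$ be unit vectors, with $d,q\le N^A$. We observe independent copies of
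$$y=\sum_{i=1}^Kc_i\,\rho(g_i)\phi_{j_i}+w. \tag{4}$$
The following ingredients are mutually independent.

- $K$ is Poisson with mean $\lambda\in[N^{-A},N^A]$.
- The pairs $(g_i,j_i)$ have a common density between $1/A$ and $A$ relative to the uniform law.
- The $c_i$ have a common law with $\mathbb Ec^2=1$ and subgaussian norm at most $N^A$.
- $w$ is a centered Gaussian vector with covariance at most $N^AI$.

None of $\rho$, $q$, $\lambda$ or these laws is given to the learner.

**Smoothed generators.** Let $X$ be a $G$-orbit of positive dimension in the unit sphere of $\mathbb R^m$, on which $G$ acts faithfully. Every faithful homogeneous space of positive dimension can be realized in this way for a suitable embedding of the group, including $X=G$.

Let $V\subset L^2(X)$ be the space of polynomials of degree at most $N$, where $X$ carries its invariant probability measure. The action is $[\tau(g)f](x)=f(g^{-1}x)$. Take arbitrary $\varphi_j^0\in V$ of norm at most one and put
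$$\varphi_j=\varphi_j^0+\eta\,\xi_j,\qquad N^{-A}\le\eta\le1,$$
where the $\xi_j$ are independent standard Gaussian vectors in $V$. In the *smoothed model*, $\rho=U\tau U^{-1}$ and $\phi_j=U\varphi_j/\|\varphi_j\|$ for an unknown isometry $U$ from $V$ onto $\mathbb R^d$.

### 3.2 Saturated Dictionaries

A *family* is a map $\Phi:\Theta\to\mathbb R^d$ with coordinates in $\mathcal P_N(\Theta)$ and with $d,Q,\|\Phi\|_\infty\le N^A$. It comes with a probability measure $\nu$ on $\Theta$ whose density lies between $1/A$ and $A$.

After enlarging $A$, the model (4) gives the *signed family* $\Phi(g,j,\pm)=\pm\rho(g)\phi_j$ with uniform signs. Its moments can be estimated from samples. Indeed, for $k\ge2$ the cumulant tensor of $y$ of order $2k$ is
$$\lambda\,\mathbb Ec^{2k}\int\Phi^{\otimes2k}\,d\nu.$$
The atoms have unit norm, so the full trace of this tensor is $\lambda\mathbb Ec^{2k}\ge N^{-A}$. Dividing by it and taking partial traces gives all even moments up to order $2k$. The odd moments vanish. By Chebyshev's inequality, poly many samples give any prescribed inverse polynomial accuracy with probability $1-1/N$.

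For a polynomial $P$ on $\mathbb R^d$, let $\|P\|$ be the Euclidean norm of its coefficients, and write $\bar P=P\circ\Phi$.

**Definition (Saturation).** A family, indexed by $N$, is *saturated* if there are constants $k_0,c_0$ with the following property. For every $a$ there is a constant $B$ such that, for large $N$, each $f\in\mathcal P_{\lfloor c_0N\rfloor}(\Theta)$ admits a polynomial $P$ with
$$\deg P\le k_0,\qquad\|\bar P-f\|_\infty\le N^{-a}\|f\|_\infty,\qquad\|P\|\le N^B\|f\|_\infty.$$
We call $P$ a *lift* of $f$ of accuracy $a$.

In a saturated family, the functions in $\mathcal P_{CN}(\Theta)$ also have lifts, of a degree that depends on $C$ but not on $a$. To see this, apply Lemma 2.2 to a fixed tensor power of the regular representation on $\mathcal P_{\lfloor c_0N\rfloor}$. This writes $f$ as a combination of poly many products of a bounded number of liftable functions, with coefficients at most $N^C\|f\|_\infty$.

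### 3.3 Algorithm

Apart from $N$ and the samples, the algorithm takes four integer constants $k\ll a_0\ll a_1\ll a_2$. Each must be sufficiently large in terms of the fixed data and its predecessors. In particular, one choice serves any finite list of pairs $(G,X)$. Put $\Lambda=N^k$ and $\gamma_i=N^{-a_i}$.

---

**Initialize.** On polynomials of degree at most $k$, estimate the quadratic form $P\mapsto\int\bar P^2d\nu$ to within $\gamma_2$ in operator norm. For $i=1,2$, let $M_i[P]$ be this estimate plus $2\gamma_i\|P\|^2$.

**Step (i).** Draw a polynomial $W$ of degree at most $k_0$ with density proportional to $e^{-M_1[W]/2}$. Here $k_0$ is any fixed upper bound on the saturation degree, chosen before $k$.

**Step (ii).** Among linear functionals $L$ on polynomials of degree at most $2k$, maximize $L(W)$ to within $\gamma_2$, subject to
$$L(1)=1,\qquad-\gamma_2\|P\|^2\le L(P^2)\le2\Lambda M_2[P]\quad(\deg P\le k). \tag{5}$$
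Put $z=(L(y_1),\dots,L(y_d))$.

**Step (iii).** Accept $z$ if $P(z)^2\le4\Lambda M_1[P]$ whenever $\deg P\le k$. Repeat Steps (i)–(iii) $N^{a_1}$ times.

**Step (iv).** For a skew-symmetric $d\times d$ matrix $S$, put $\mathcal D_SP(y)=\langle\nabla P(y),Sy\rangle$. Let $\mathcal E(S)=\sum_iM_1[\mathcal D_SP_i]$, where $(P_i)$ is an $M_1$-orthonormal basis. Let $\hat{\mathfrak h}$ be the span of the eigenvectors of $\mathcal E$ with eigenvalue at most $N^{a_0}$.

**Step (v).** Join accepted points $z,z'$ if $\|z\pm e^Sz'\|\le N^{-a_0/2}$ for some sign and some $S$ in an $N^{-a_0}$-net of the ball of radius $N^k$ in $\hat{\mathfrak h}$. Abort if $\dim\hat{\mathfrak h}>k$.

**Output.** The space $\hat{\mathfrak h}$ and one point from each cluster.

---

By (1), for $\deg P\le k$ we have
$$\Lambda^{-1}\|\bar P\|_\infty^2+\gamma_i\|P\|^2\le M_i[P]\le\|\bar P\|_\infty^2+3\gamma_i\|P\|^2. \tag{6}$$
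Hence the spectrahedron (5) lies in a ball of poly radius. Within $L(1)=1$, it contains a ball of inverse poly radius around evaluation at any atom. The ellipsoid method therefore carries out Step (ii) in polynomial time. The other steps are linear algebra and a search in bounded dimension. We count real arithmetic operations.

## 4 Recovery Guarantees

**Theorem 4.1.** *Let $G$ be connected, and consider the smoothed model. The algorithm uses $N^C$ samples and time $N^C$, where $C=C(G,X,A)$. With probability $1-O(1/N)$, the following hold.*

1. *The space $\hat{\mathfrak h}$ has dimension $D$, and each of its elements of unit Frobenius norm is within $N^{-A}$ of the Lie algebra $\mathfrak h=d\rho(\mathfrak g)$.*
2. *The output contains exactly $q$ vectors $\hat\phi_j$. After relabelling, $\min_{g,\pm}\|\hat\phi_j\pm\rho(g)\phi_j\|\le N^{-A}$ for every $j$.*

Since $\rho(G)=\exp\mathfrak h$, this recovers the group as it acts on the data. The theorem rests on the next two results, in which $G$ need not be connected.

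**Theorem 4.2.** *Suppose that a saturated family is given through its moments, to the accuracy required in the initialization. Except with negligible probability, the points accepted in Step (iii) are within Hausdorff distance $O(N^{-a_0})$ of $\Phi(\Theta)$.*

**Theorem 4.3.** *Let $Y\subseteq X$ be a fixed submanifold of positive dimension that only the identity fixes pointwise. Let $U:V\to\mathbb R^d$ be any linear map with $d,\|U\|\le N^A$ and*
$$|f(x)|\le N^A\|Uf\|\qquad(f\in V,\ x\in Y).$$
*Then $\Phi(g,j)=U\tau(g)\varphi_j$ is saturated: for each fixed accuracy, the lifts exist except with negligible probability. They may be taken homogeneous of any sufficiently large fixed degree.*

The window $Y$ may be a small patch or a curve. The group then need not act on the observed atoms at all, yet Theorem 4.2 still recovers them from their moments.

Perturbation can also be replaced by a deterministic hypothesis.

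**Proposition 4.4.** *In the model (4), let $\rho$ and the generators be arbitrary subject to*
$$|\langle\phi_j,\rho(g)\phi_j\rangle|\le A(1+N|g|)^{-1/A},\qquad|\langle\phi_j,\rho(g)\phi_{j'}\rangle|\le AN^{-1/A}\quad(j\ne j').$$
*Then the dictionary $\{\pm\rho(g)\phi_j\}$ can be learned to Hausdorff distance $N^{-A}$ with polynomial time and samples, with probability $1-O(1/N)$ and without knowledge of $\rho$.*

Some hypothesis on the generators is necessary for a method based on moments of bounded order. Under uniform rotations of the circle, the moments of $\cos x+\cos(Nx+\alpha)$ up to order $N$ do not depend on $\alpha$. The dictionaries for $\alpha=0$ and $\alpha=\pi/2$ are nevertheless at distance $\asymp1/N$.

The proofs are in Appendices B–D. They use only finitely many accuracies $a$, so the exceptional events in Theorem 4.3 can be combined.

## 5 Concluding Remarks

**Specifying, augmenting or learning.** The authors of [12] ask when building a symmetry into a model is preferable to data augmentation. Both choices presuppose the symmetry. In the smoothed model, Theorem 4.1 shows that this knowledge can save at most a polynomial factor in time or data.

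**Exponents.** Our exponents are large and grow with $A$ and the group. The result establishes tractability, and the algorithm is not practical as it stands. It would be useful to know the smallest moment order that suffices.

**Remaining assumptions.** We use independent codes and a density bounded above and below by constants. We recover only connected symmetry groups. Dependent codes, rarely used atoms and finite symmetries are left open.

## Appendix A. Proof of Proposition 2.3

Let $w\in\mathbb R^{m^2}$ list the entries of $g-I$. Put $\psi=\psi_n$ and $u=(1-\psi,\ n\psi w)$. Lemma 2.1 gives $\|u\|\asymp\min(1,n|g|)$.

**Lemma A.1.**

*(a) If $f\in\mathcal P_n$, then $f-f(I)=\sum_sw_sf_s$ with $f_s\in\mathcal P_n$ and $\|f_s\|_\infty\le n^C\|f\|_\infty$.*

*(b) Let $f\in\mathcal P_{2n}$ with $\|f\|_\infty\le1$, and suppose that $f$ and its differential vanish at $I$. Then $f=u^THu$ for a symmetric matrix $H$ with entries in $\mathcal P_{Cn}$ and $\|H\|_\infty\le C$.*

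*Proof.* The entries of $\pi_l(g)=(1\oplus g)^{\otimes l}$ span $\mathcal P_l$. Telescoping over the tensor factors, once and then twice, gives
$$\pi_l(g)-I=\sum_sw_s\pi_{l,s}(g)=\sum_sw_s\pi_{l,s}(I)+\sum_{s,t}w_sw_t\pi_{l,st}(g).$$
The coefficient matrices have degree at most $l$, and operator norms at most $l$ and $l^2$ respectively. Part (a) follows from Lemma 2.2.

For (b), fix polynomials with $\alpha(s)s^3+\alpha'(s)(1-s)^2=1$. Then
$$f=(1-\psi)^2\alpha'(\psi)f+\psi^2f_1,\qquad f_1=\psi\,\alpha(\psi)f.$$
We have $f_1\in\mathcal P_l$ with $l=O(n)$, and $\|f_1\|_2\le Cn^{-D/2}$. By Lemma 2.2, $f_1=\operatorname{tr}(Z\pi_l)$ with $Z$ of bounded nuclear norm. Hence $f_1=\ell(w)+w^TH_1w$, where $\ell$ is linear, $\|\ell\|\le Cn$ and $\|H_1\|_\infty\le Cn^2$.

The form $\ell$ vanishes on $\mathfrak g$. As $G$ is a nonsingular real algebraic set, every such form lies in the square of the maximal ideal of $I$. Working in a fixed basis of these forms gives $\ell(w)=w^TH_2w$, with $H_2$ of bounded degree and norm at most $Cn$. Take for $H$ the symmetric part of $\operatorname{diag}(\alpha'(\psi)f,\ (H_1+H_2)/n^2)$. ∎

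*Proof of Proposition 2.3.* We work sheet by sheet. On the sheet of $\theta^*$, translate so that $\theta^*=I$, and write $F=u^TH_0u$. We will make $H_0$ uniformly positive definite without changing $F$. Twice we use the following consequence of the Schur complement. If a bounded symmetric matrix is at least $c$ on a subspace, then adding a large constant multiple of the complementary projection makes it at least $c/2$.

The differential of $u$ at $I$ has image $\mathfrak t=\{0\}\times\mathfrak g$. The growth of $F$ shows that $H_0(I)\succeq\kappa^{-1}$ on $\mathfrak t$. For $\ell$ in an orthonormal basis of $\mathfrak t^\perp$, Lemma A.1(b) gives $\ell^Tu=u^TH_\ell u$. Put
$$S_1=\sum_\ell\big(\ell\ell^T-(\ell^Tu)H_\ell\big),\qquad S_2=\|u\|^2I-uu^T\succeq0.$$
Both satisfy $u^TS_iu=0$, and $S_1(I)$ is the projection onto $\mathfrak t^\perp$. Thus $H'=H_0+C_1S_1\succeq cI$ at the identity. By (2), the same holds with a smaller $c$ for $|g|\le c'/n$.

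For $|g|\ge c'/n$, the norm $\|u\|$ is bounded below and $u^TH'u=F\ge c\|u\|^2$. Therefore $H=H'+C_2S_2$ satisfies $cI\preceq H\preceq CI$ everywhere, and $F=u^THu$. On the other sheets the same conclusion holds with $u=1$ and $H=F$.

We finish with the kernel argument of Fang and Fawzi [11]. Let $l=C_3n$ with $C_3$ large. By (3) and a Neumann series, $\tilde H=T_l^{-1}H\succeq0$. Hence $F(g)$ is a positive multiple of
$$\int\big\|\psi_l(h^{-1}g)\,\tilde H(h)^{1/2}u(g)\big\|^2\,dh.$$
So $F$ has a positive semidefinite Gram matrix on $\mathcal P_{Cn}$, and it is a sum of at most $\dim\mathcal P_{Cn}$ squares on each sheet. ∎

## Appendix B. Proof of Theorem 4.2

We repeatedly use a **substitution principle**. Suppose that poly many functions in $\mathcal P_{CN}(\Theta)$, each of poly size, satisfy a polynomial identity of bounded degree with poly coefficients. Replace each function by a lift of accuracy $a$, and each coordinate of $\Phi$ by the corresponding variable $y_i$. The resulting polynomial $E$ has degree at most $k$ and satisfies $\|\bar E\|_\infty\le N^{C-a}$, where $C$ does not depend on $a$. By (6),
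$$M_i[E]^{1/2}\le N^{C-a}\quad\text{once $a_i$ is large in terms of $a$.} \tag{7}$$

**Lemma B.1.** *Every accepted point is within $N^{-a_0}$ of an atom. Every point within $N^{-a_1}$ of an atom passes the test.*

*Proof.* The second claim follows from (6) and the bound $|P(z)-\bar P(\theta)|\le N^C\|P\|\,\|z-\Phi(\theta)\|$.

Let $z$ be accepted. By the test and (7), the values at $z$ of lifts are poly, and they satisfy each identity as above up to an error $N^{C-a}$.

Define $\iota:\Theta\to(\mathbb R^{m\times m})^Q$ by letting $\iota(g,j)$ have $g$ in position $j$ and zeros elsewhere. Let $v=(v_j)$ be the value at $z$ of a lift of $\iota$. Fix a polynomial $p$ with real zero set $G\cup\{0\}$. Then
$$|p(v_j)|\le N^{C-a},\qquad\Big|\sum_j\|v_j\|^2-m\Big|\le N^{C-a}.$$
By Łojasiewicz's inequality on a fixed ball, each $v_j$ is within $N^{C-ca}$ of $G\cup\{0\}$. For large $a$, the second estimate forces exactly one $v_j$ to be near $G$. Thus $\|v-\iota(\theta)\|\le N^{C-ca}$ for some $\theta=(g_*,j)$.

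There is an identity
$$\Phi-\Phi(\theta)=\sum_s(\iota_s-\iota_s(\theta))F_s,$$
where $s$ runs over scalar entries and the vector-valued $F_s\in\mathcal P_N(\Theta)$ are of poly size. On the sheet of $\theta$, this is Lemma A.1(a) after translation. On the other sheets, multiply $\Phi-\Phi(\theta)$ by $\langle\iota(\theta),\iota(\theta)-\iota\rangle/m=1$. Substituting lifts and evaluating at $z$ gives $\|z-\Phi(\theta)\|\le N^{C-ca}$. Choose $a$ large, and then $a_1$ large. ∎

**Lemma B.2.** *Fix $\theta_0\in\Theta$. With probability at least $N^{-C}$, one trial returns a point within $N^{-a_1}$ of an atom $\Phi(\theta^*)$ that satisfies $\|\Phi(\theta^*)-\Phi(\theta_0)\|\le N^{-a_0}$. Here $C$ does not depend on $a_1$ or $a_2$.*

*Proof.* **A planted peak.** By (1), $\bar W(\theta)$ has variance at most $CQN^D$ at every point. Let $t_0=C(QN^D\log N)^{1/2}$, and let $\beta_1,\dots,\beta_D$ be an orthonormal basis of $\mathfrak g$. Consider the symmetric convex set
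$$\mathcal K=\big\{P:\ \|\bar P\|_\infty\le t_0,\ \ M_1[P]\le N^C,\ \ |\partial_{\beta_s}\bar P(\theta_0)|\le N^{-a_0-A}\text{ for all }s\big\}.$$
For $P=W$, the first two conditions hold with probability at least $1/2$. This follows from a union bound over a net, (2), and Markov's inequality. Each remaining condition is a symmetric slab of inverse poly probability. Šidák's inequality [21] says that a symmetric slab and a symmetric convex set are positively correlated under a centered Gaussian law. Hence $\Pr(W\in\mathcal K)\ge N^{-C}$.

Let $\psi$ be the translate of $\psi_{\lfloor c_0N\rfloor}$ to $\theta_0$, extended by zero to the other sheets. Let $\Psi$ be a lift of accuracy $a_0+2A+D+k_0$. For large $a_1$, we have $M_1[\Psi]\le C/(QN^D)$. Put $t=t_0/\epsilon$ for a small constant $\epsilon$. Shifting the Gaussian density and using the symmetry of $\mathcal K$ gives
$$\Pr(W-t\Psi\in\mathcal K)\ge e^{-t^2M_1[\Psi]/2}\Pr(W\in\mathcal K)\ge N^{-C}.$$
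We work on this event. Then $f=\bar W/t$ lies in $\mathcal P_{k_0N}(\Theta)$ and satisfies $\|f-\psi\|_\infty\le2\epsilon$. Its gradient at $\theta_0$ is $O(N^{-a_0-A})$.

**The peak is nondegenerate.** By Lemma 2.1 and (2), $\partial_\beta^2\psi\le-cN^2$ for all unit $\beta$ on a ball of radius $c'/N$ around $\theta_0$. Outside the concentric ball of radius $c'/10N$, we have $\psi\le\psi(\theta_0)-c$. For small $\epsilon$, (2) shows that $f$ inherits both properties with smaller $c$. Thus $f$ has a maximizer $\theta^*$ in the smaller ball, and
$$f(\theta^*)-f\ge c\,\delta_N(\cdot,\theta^*)^2.$$
Strong concavity places $\theta^*$ within $O(N^{-a_0-A-2})$ of $\theta_0$. By (2), $\|\Phi(\theta^*)-\Phi(\theta_0)\|\le N^{-a_0}$.

**The relaxation finds the peak.** By (2) and Proposition 2.3,
$$f(\theta^*)-f-N^{-2A-1}\|\Phi-\Phi(\theta^*)\|^2=\sum_iu_i^2$$
for poly many bounded $u_i\in\mathcal P_{CN}(\Theta)$. Let $P_i$ be lifts of accuracy $a$, and put
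$$E=f(\theta^*)-W/t-N^{-2A-1}\|y-\Phi(\theta^*)\|^2-\sum_iP_i^2.$$
Since $\|W\|\le N^C\gamma_1^{-1/2}$, the estimate (7) holds for $M_2[E]$ when $a_2$ is large.

Apply Cauchy–Schwarz to the positive semidefinite form $L(PP')+\gamma_2\langle P,P'\rangle$ with $P'=1$. For $\deg P\le k$ this gives
$$|L(P)|\le\big(2L(P^2)+2\gamma_2\|P\|^2\big)^{1/2}+\gamma_2\|P\|\le N^CM_2[P]^{1/2}. \tag{8}$$
So $|L(E)|\le N^{C-a}$. Moreover $L(P_i^2)\ge-\gamma_2\|P_i\|^2$. Evaluation at $\Phi(\theta^*)$ is feasible, so $L(W)\ge tf(\theta^*)-\gamma_2$. Together these give
$$L\big(\|y-\Phi(\theta^*)\|^2\big)\le N^{C-a}.$$
The first inequality in (8) now yields $\|z-\Phi(\theta^*)\|^2\le N^{C-a}$. Choose $a\ge C+2a_1$, and then $a_2$ large. ∎

*Proof of Theorem 4.2.* Apply Lemma B.2 to every point of an $N^{-a_0-A-1}$-net of $\Theta$. With $N^{a_1}$ trials, each net point has a successful trial, except with negligible probability. Lemma B.1 shows that these trials are accepted, and that every accepted point is near an atom. ∎

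## Appendix C. Proofs of Theorem 4.3 and Proposition 4.4

To prove Theorem 4.3, we set aside the part of the perturbation that a few sample points see from one small ball of poses. We construct polynomials that vanish on the rest of the dictionary. The reserved randomness then shows that they detect every relevant measure on that ball.

Choose finitely many points of $Y$ that span its linear hull. The orbit map of this tuple is an embedding of $G$. Short arcs of $Y$ through these points therefore have the following property, for some $c_1>0$:
$$\text{for every $v\in G$, on one of the arcs we have }\|vx-x\|\ge c_1|v|\text{ throughout.} \tag{9}$$
Put $J=\lfloor N^{1/20}\rfloor$ and $\varrho=N^{-1/2}$.

**Lemma C.1.** *One can choose $4D$ blocks of $J^2$ points $x_s$ on each arc, with all pairwise distances greater than $4\varrho$, such that the following holds. For every $v\in G$, each arc has a block with $\|vx_s-x_{s'}\|\ge\varrho$ for all $s$ in that block and all $s'\ne s$.*

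*Proof.* Draw the $O(N^{1/10})$ points independently and uniformly from their arcs. Separation fails with probability $O(N^{-3/10})$.

Fix $v$ in a $\varrho$-net of $G$. Flag $s$ if $x_s$ is within $2\varrho$ of $v^{\pm1}x_{s'}$ for some $s'<s$. Given the earlier points, this has probability $O(N^{-2/5})$. So at least $2D$ indices are flagged with probability $O(N^{-3D/5})$. The net has $O(N^{D/2})$ elements. Hence some separated configuration has fewer than $2D$ flags for every $v$ in the net.

Consider the ordered pairs $s\ne s'$ with $\|vx_s-x_{s'}\|\le2\varrho$. The larger index of each pair is flagged. By separation, an index belongs to at most two pairs. There are thus fewer than $4D$ pairs, and each arc has a block containing no first index. For general $v$, pass to the nearest net point. ∎

*Proof of Theorem 4.3.* In this proof $k$ denotes the degree of the lifts. Write $k=\sum_ik_i$, with one term $k_i>20(A+D)$ for each block. Put $r=N^{-1+1/(60D)}$.

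**Duality.** Call a signed measure $h$ on $\Theta$ *visible* if its total variation is at most one and $\int f\,dh>N^{-a}$ for some $f\in\mathcal P_{\lfloor c_0N\rfloor}(\Theta)$ with $\|f\|_\infty\le1$. It suffices to find $B$ such that every visible $h$ satisfies $\int\bar P\,dh\ge N^{-B}$ for some form $P$ of degree $k$ with $\|P\|\le1$. Indeed, if such an $f$ had no lift, the Hahn–Banach theorem would give a measure of total variation at most one with
$$1\ge\int f\,dh>N^{-a}+N^B\sup_{\|P\|\le1}\int\bar P\,dh,$$
which is a contradiction.

**Locating a visible measure.** Let $n=\lfloor c_2N\rfloor$ with $c_2$ small, and take $c_0$ much smaller than $c_2$. Neither constant depends on $a$. Put $h_0(g,j)=\int K_n(g^{-1}g')\,dh(g',j)$. By (3), $f=T_nf_1$ with $\|f_1\|_\infty\le2$. Hence $\|h_0\|_\infty\ge N^{-a}/2q$.

Some point $(g_0,j)$ of a fixed $N^{-2}$-net satisfies $|h_0(g_0,j)|\ge\|h_0\|_\infty/2$. We say that $h$ is *centered* there. By a union bound, it suffices to treat one center.

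For a set $\sigma$ of $k$ indices that meets every block, put
$$\Psi_\sigma(v)=\prod_{s\in\sigma}b_N(\|vx_s-x_s\|),\qquad H_\sigma(\gamma)=\int\Psi_\sigma(g\gamma^{-1})\,dh(g,j).$$
By (9) and Lemma 2.1, $\Psi_\sigma(v)\le C_p(1+N|v|)^{-p}$ and $\int\Psi_\sigma\ge cN^{-D}$. For small $c_2$, (2) gives
$$\Big|\int K_n(g_0^{-1}\gamma)H_\sigma(\gamma)\,d\gamma\Big|=\Big|\int\Psi_\sigma(v)\,h_0(vg_0,j)\,dv\Big|\ge cN^{-D}\|h_0\|_\infty.$$
The function $H_\sigma\in\mathcal P_{kN}$ is bounded by one, and $K_n$ has negligible mass beyond radius $r$. So there is a fixed net $\Gamma$ of the ball of radius $r$ around $g_0$, of poly size, such that
$$\max_{\gamma\in\Gamma}|H_\sigma(\gamma)|\ge N^{-a-A-D-1} \tag{10}$$
for every such $\sigma$ and every visible $h$ with this center.

**Reserving local randomness.** The functions $e_{s\gamma}(x)=b_N(\|x-\gamma^{-1}x_s\|)$, for $\gamma\in\Gamma$, lie in $V$ and have norm at most one. For an inverse poly $\eta'>0$ we can therefore write
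$$\eta\xi_j=\xi'+\eta'\sum_{s,\gamma}\zeta_{s\gamma}e_{s\gamma},$$
where the $\zeta_{s\gamma}$ are independent standard normals and $\xi'$ is an independent Gaussian vector. Condition on $\xi'$ and on the other generators. Except with negligible probability, these are of poly size and all $|\zeta_{s\gamma}|\le N$.

Let $y_s(g,j')=\varphi_{j'}(g^{-1}x_s)$. By the hypothesis on $U$, this is a linear function of $\Phi$ with poly coefficients. Let $y'_s$ be the same function with $\zeta=0$. The two agree off sheet $j$. On that sheet,
$$y_s-y_s'=\eta'\sum_{s',\gamma}\zeta_{s'\gamma}\,b_N(\|\gamma g^{-1}x_s-x_{s'}\|). \tag{11}$$

Divide each block $i$ into $J$ parts of $J$ points. We have $\binom J{k_i}>q\dim\mathcal P_{k_iN}$. So there is a multi-affine form $P_{t,i}$ of degree $k_i$, in the variables of part $t$, that vanishes on all of $y'(\Theta)$. Scale its largest coefficient to one, and put $P_t=\prod_iP_{t,i}$. This form has a monomial with coefficient one whose index set $\sigma_t$ meets every block.

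Let $\Omega$ be the ball of radius $2r/c_1$ around $(g_0,j)$. *Outside $\Omega$, every $P_t(y)$ is negligible.* On other sheets it is zero. On sheet $j$, apply (9) and Lemma C.1 to $v=g_0g^{-1}$. They give a block $i$ on which all distances in (11) are at least $r$. The factor $P_{t,i}(y)$ is then negligible.

*Inside $\Omega$*, the terms of (11) with $s'\ne s$ are negligible by separation. Let $\tilde y_s$ be $y_s$ with these terms deleted. Up to a negligible error, uniformly in $h$, the integral $\int P_t(y)\,dh$ equals
$$Z_t(h)=\int_\Omega P_t(\tilde y)\,dh.$$

**Anti-concentration.** The $Z_t(h)$ are multi-affine polynomials of degree at most $k$ in disjoint sets of Gaussians. The coefficient of $\prod_{s\in\sigma_t}\zeta_{s\gamma}$ in $Z_t(h)$ is $\eta'^kH_{\sigma_t}(\gamma)$, up to a negligible error. By (10), one of these coefficients has at least inverse poly modulus.

A multi-affine Gaussian polynomial of degree $k$ with a top-degree coefficient $\alpha$ has modulus at least $|\alpha|(2k)^{-k}$ with probability at least $1/2$. This follows by applying $\Pr(|\zeta-x|\le1/2k)\le1/2k$ to the variables of that monomial in turn. Hence there is a constant $B'$ such that, for each fixed centered $h$,
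$$\Pr\big(\max_t|Z_t(h)|<N^{-B'}\big)\le2^{-J}. \tag{12}$$

**A local net.** Each $P_t(\tilde y)$ lies in $\mathcal P_{kN}$ and is of poly size. In exponential coordinates on $\Omega$, take its Taylor polynomial of degree $l=\lceil N^{1/(30D)}\rceil$. By (2), the error is at most $N^C(CNr)^l/l!$, which is negligible.

These Taylor polynomials lie in a fixed space of dimension $O(N^{1/30})$. Give that space the supremum norm on $\Omega$. Each $h$ defines a point in the dual unit ball. At any inverse poly precision, the centered measures therefore contain a net of size $\exp(O(N^{1/30}\log N))$. This size times $2^{-J}$ is negligible. A union bound in (12), followed by approximation, gives $\max_t|\int P_t(y)\,dh|\ge N^{-B'}/2$ for every centered $h$. Normalizing the coefficients of $P_t(y)$, as a form in $\Phi$, completes the proof. ∎

*Proof of Proposition 4.4.* Let $\Phi(g,j)=\rho(g)\phi_j$, and take a large even constant $l$. Put $\kappa_{jj'}(v)=\langle\phi_j,\rho(v)\phi_{j'}\rangle^l$ and $m_j=\int\kappa_{jj}$. By (2), $m_j\ge cN^{-D}$. The hypotheses give $\int|v|\kappa_{jj}\le Cm_j/N$ and $\sum_{j'\ne j}m_{j'}^{-1}\int\kappa_{jj'}=o(1)$. Consequently the operator
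$$\mathcal Tf(g,j)=\sum_{j'}m_{j'}^{-1}\int\langle\Phi(g,j),\Phi(g',j')\rangle^l f(g',j')\,dg'$$
preserves $\mathcal P_{\lfloor c_0N\rfloor}(\Theta)$, and is within $1/2$ of the identity there when $c_0$ is small. Thus each $f=\mathcal T(\mathcal T^{-1}f)$ is exactly a form of even degree in $\Phi$, with coefficients at most $N^C\|f\|_\infty$.

The family $\Phi\Phi^T$, of bandwidth $2N$, is therefore saturated. Its moments are available by Section 3.2. Apply Theorem 4.2 and take leading eigenvectors with both signs. ∎

## Appendix D. Proof of Theorem 4.1

Theorem 4.3 applies with $Y=X$, because $\|f\|_\infty^2\le\dim V\,\|f\|_2^2$ on $V$. Except with negligible probability, $\eta\le\|\varphi_j\|\le N^C$ for all $j$. Since the lifts are homogeneous, normalizing the generators preserves their existence. Using one even and one odd degree lifts the parts of a function that are even and odd in the sign. So the signed family is saturated.

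We first show that the dictionary has no further infinitesimal symmetries, in a stable sense.

**Lemma D.1.** *With probability $1-O(1/N)$, the following holds for all $\varepsilon>0$. If $S$ is skew-symmetric and a function $\beta:\Theta\to\mathfrak g$ satisfies*
$$\|S\Phi(\theta)-d\rho(\beta(\theta))\Phi(\theta)\|\le\varepsilon\quad\text{for all }\theta,$$
*then $\operatorname{dist}(S,\mathfrak h)\le N^C\varepsilon$.*

*Proof.* **A square linear system.** Skew-symmetry gives $|\langle d\rho(\beta(\theta)-\beta(\theta'))\Phi(\theta),\Phi(\theta')\rangle|\le2\varepsilon$. Take $2D$ points $\theta_i=(gg_i,j_i,+)$ with labels $(j_1,j_2,\dots)=(1,j,\dots,j)$. Put $\beta_i=g^{-1}\beta(\theta_i)g$. Then
$$|\langle d\tau(\beta_i-\beta_l)\tau(g_i)\varphi_{j_i},\ \tau(g_l)\varphi_{j_l}\rangle|\le N^C\varepsilon\qquad(i<l). \tag{13}$$
These are $D(2D-1)$ conditions on the $D(2D-1)$ coordinates of the differences $\beta_i-\beta_1$. Let $\Delta$ be the determinant of this system. It is analytic in $(g_i)$, and is a form of bounded degree in the generators.

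**The determinant is not identically zero.** We find one polynomial $\varphi^*$, independent of $N$, such that $\Delta\not\equiv0$ when all generators equal $\varphi^*$.

By faithfulness, $\mathfrak g^*$ has a basis $\lambda_s(\beta)=\langle\beta x_s,p_s\rangle$ with $x_s\in X$ and $p_s\in\mathbb R^m$. The complete graph on $2D$ vertices is an edge-disjoint union of $D$ spanning paths. The system is nonsingular if the row of each edge $il$ on path $s$ is close to a nonzero multiple of $\lambda_s(\beta_i-\beta_l)$.

Choose generic $g_i$. For each edge $e$ on path $s$, choose a generic point $x_e$ near $x_s$. Let $Z=\{g_i^{-1}x_e:i\in e\}$. We claim that the listed points are distinct and that $g_iZ\cap g_lZ=\{x_{il}\}$.

Coincidences involving two different edges are avoided generically. A coincidence involving one edge $e$ requires $g_ig_l^{-1}$, or a word $g_{l'}g_l^{-1}g_ig_{i'}^{-1}$, to fix $x_e$. Apart from the intended case $(i',l')=(i,l)$, some letter has nonzero total exponent, so the word is generically not the identity. Its fixed set is then nowhere dense in the connected manifold $X$. This proves the claim.

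Define a smooth function supported near $Z$ as follows. For each edge $i<l$ on path $s$, let it equal $x\mapsto\langle g_ix,p_s\rangle$ near $g_i^{-1}x_{il}$. Near $g_l^{-1}x_{il}$, let it be a much narrower bump of integral one. The row of that edge is then close to $-\lambda_s(\beta_i-\beta_l)$, so $\Delta\ne0$. Approximation in $C^1$ gives $\varphi^*$.

**The function $\beta$ is nearly constant.** As $G$ is connected, $|\Delta(\varphi^*)|\ge1/N$ outside a set of tuples $(g_i)$ of measure $o(1)$. Fix a tuple outside this set. As a polynomial in the Gaussians, $\Delta$ has a top-degree part of at least inverse poly coefficient norm. Its Hermite expansion gives $\mathbb E\Delta^2\ge N^{-C}$.

The Carbery–Wright inequality [8] states that a Gaussian polynomial $p$ of degree $l$ satisfies $\Pr(|p|\le t(\mathbb Ep^2)^{1/2})\le Cl\,t^{1/l}$. Hence $|\Delta|\ge N^{-C}$ except with probability $N^{-A-1}$. By Fubini's theorem and Markov's inequality, with probability $1-O(1/N)$ this bound holds, for every $j$, on a set of tuples of measure greater than $1/2$.

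Cramer's rule in (13) now gives sets $E_j\subseteq G$ of measure greater than $1/2$ such that
$$\|\beta(g,1,+)-\beta(gv,j,+)\|\le N^C\varepsilon\qquad(g\in G,\ v\in E_j).$$
Every translate of $E_j^{-1}$ meets $E_1$. So all $\beta(g,j,+)$ are within $N^C\varepsilon$ of $\beta_0=\beta(I,1,+)$. In particular, $\|(S-d\rho(\beta_0))\rho(g)\phi_1\|\le N^C\varepsilon$ for all $g$.

**The orbit spans stably.** It remains to bound below the least eigenvalue of $\Sigma=\int\tau(g)\varphi_1\varphi_1^T\tau(g)^Tdg$. Decompose $V=\bigoplus V_i$ into orthogonal real irreducibles. The space $V$ is generated by one reproducing kernel, so $\dim\operatorname{Hom}_G(V,V_i)\le\dim V_i$. Hence
$$V_i'=\{R\varphi_1:R\in\operatorname{Hom}_G(V,V_i),\ R|_{V_i}=0\}$$
is a proper subspace of $V_i$. It is independent of the $V_i$-component of $\varphi_1$. With probability at least $1-1/N$, every such component is at distance at least $\eta/Nd$ from $V_i'$.

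Let $\Pi$ be the projection onto the lowest eigenspace of $\Sigma$. It commutes with $G$, so its diagonal blocks are scalars, and one of these is at least $1/d$. Therefore $\|\Pi\varphi_1\|\ge\eta/Nd^2$. Finally, $d\,\lambda_{\min}(\Sigma)\ge\operatorname{tr}(\Pi\Sigma)=\|\Pi\varphi_1\|^2$. ∎

*Proof of Theorem 4.1.* The restriction of $\tau$ to linear functions is faithful, so $\|d\rho(\beta)\|_F\ge c\|\beta\|$. If $S=d\rho(\beta)$, then $\overline{\mathcal D_SP}$ is an invariant derivative of $\bar P$. By (2) and (6), $\mathcal E(S)\le N^C\|S\|_F^2$, with $C$ independent of $a_0,a_1,a_2$. Hence $\dim\hat{\mathfrak h}\ge D$.

Conversely, take a unit $S\in\hat{\mathfrak h}$ and a point $\theta$ with group coordinate $g$. We have $M_1[\mathcal D_SP]\le N^{a_0}M_1[P]$. So the functional $\ell(P)=(\mathcal D_SP)(\Phi(\theta))$ satisfies
$$|\ell(P)|\le N^CM_1[P]^{1/2},$$
where $C$ may now depend on $a_0$. It also obeys the Leibniz rule at $\Phi(\theta)$.

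Let $(\beta_s)$ be an orthonormal basis of $\mathfrak g$. Put $t_s(g')=\langle\beta_s,g'g^{-1}-I\rangle$ on the sheet of $\theta$, and $t_s=0$ elsewhere. The function
$$R=\Phi-\Phi(\theta)-\sum_st_s\,d\rho(\beta_s)\Phi(\theta)$$
vanishes to second order at $\theta$. By Lemma A.1(b), each coordinate of $R$ is a sum of products $uu'$, where $u,u'\in\mathcal P_{CN}(\Theta)$ are of poly size and vanish at $\theta$. On the other sheets, we take their indicator as one factor.

Substitute lifts of accuracy $a$ into this identity and apply $\ell$. By the Leibniz rule, each product contributes at most $N^{C-a}$. By (7),
$$\|S\Phi(\theta)-d\rho(\beta(\theta))\Phi(\theta)\|\le N^{C-a},$$
where $\beta(\theta)=\sum_s\ell(P_s)\beta_s$ and $P_s$ lifts $t_s$. For large $a$ and $a_1$, Lemma D.1 gives $\operatorname{dist}(S,\mathfrak h)\le N^{-a_0}$. The projection of $\hat{\mathfrak h}$ to $\mathfrak h$ is thus injective, which proves the first claim.

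For the second claim, Theorem 4.2 shows that the accepted points lie within $O(N^{-a_0})$ of the signed orbits and come close to each of them. Lifting the indicator of a sheet shows that distinct sheets have images at distance at least $N^{-B}$, for a fixed $B$.

Every element of $\rho(G)$ is $e^S$ for some $S\in\mathfrak h$ with $\|S\|_F\le CN\sqrt d\le N^k/2$. Also $\|e^S-e^{S'}\|\le\|S-S'\|$ for skew-symmetric matrices. When $a_0$ is large compared with $k$ and $B$, Step (v) therefore joins two points exactly when they come from the same generator. ∎
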